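# Polynomial-time high-breakdown sparse regression with Gaussian design and leverage points: explicit thresholds and matching statistical query bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations a computable sparse regression estimator needs in order to reach a given breakdown point when whole observations, covariates included, may be replaced. The design is Gaussian, and its unknown covariance has eigenvalues in $[1/\kappa,1]$ for a fixed $\kappa$. There are at most $s$ nonzero coefficients among $p\gg s^2$, where $\log p=s^{o(1)}$, and the sample size is $s^\alpha$. For $2m<\alpha<2m+2$ we find an explicit threshold $\varepsilon_m(\kappa)$. A polynomial-time estimator withstands every outlier fraction below $\min\{\varepsilon_m(\kappa),1/2\}$, whereas statistical query algorithms and low-degree tests fail above $\varepsilon_m(\kappa)$. If every fixed $\kappa$ is to be covered, the resulting breakdown point is $0$, $1/3$, $7/15$ or $1/2$, with jumps at sample sizes $s^4$, $s^8$ and $s^{12}$. On uncontaminated data with normal errors and a minimum signal condition, the estimator equals the oracle least squares estimator with probability tending to one. The lower bounds concern the two classes of algorithms just named, not all polynomial-time algorithms.

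**Keywords:** Breakdown point, leverage points, sparse regression, oracle property, Christoffel function, computational complexity

## 1 Introduction

A method for variable selection should lose nothing on clean data and should survive a large proportion of bad observations. When the covariates far outnumber the observations, it must also be computable. This paper studies what the third requirement costs.

Consider the linear model

$$Y_i=X_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1}$$

where $\beta\in\mathbb R^p$ is $s$-sparse, that is, has at most $s$ nonzero entries. The $X_i$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ is an unknown member of

$$\mathcal S_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}.$$

Throughout, $\kappa\ge1$ and $\alpha>1$ are fixed, the bound $s$ is known, and

$$s\to\infty,\qquad n=\lceil s^\alpha\rceil,\qquad p/s^2\to\infty,\qquad \log p=s^{o(1)}.\tag{2}$$

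We observe pairs $(X_i^*,Y_i^*)$ obtained by replacing at most $\varepsilon n$ of the pairs $(X_i,Y_i)$ with arbitrary values. In the *replacement model*, which underlies the finite-sample breakdown point [2], the replaced indices may depend on the data. In the *gross-error model* the indices are chosen independently of the data, although the new values are still arbitrary.

Boundedness is too weak a criterion for shrinkage estimators, since the zero estimator is bounded. We say that $\hat\beta$ *withstands* the fraction $\varepsilon$ if, with probability tending to one,

$$\|\hat\beta-\beta\|\le C(\bar e+\omega),\qquad \bar e=n^{-1}\sum_i|e_i|,\tag{3}$$

for all $s$-sparse $\beta$, all errors and all admissible contaminations. Here $\omega>0$ is a numerical tolerance chosen by the user, and $C$ does not depend on $s$, $\beta$ or $\omega$. In the replacement model, (3) implies a finite-sample breakdown point of at least $\lfloor\varepsilon n\rfloor/n$.

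For fixed $p$, the least median of squares estimator [3] has breakdown point $1/2$, and Gervini and Yohai [4] combined this value with full efficiency. Alfons et al. [5] and Smucler and Yohai [6] studied penalized high-breakdown estimators. Karunamuni et al. [1] proposed adaptive weights that combine maximum breakdown, full efficiency and the oracle properties, and they asked for an extension to $p\gg n$. Their procedure starts from high-breakdown estimates of regression and scatter, for which the usual definitions require nonconvex global optimization.

Polynomial-time guarantees are more limited. Karmalkar and Price [7] showed that $\ell_1$ regression tolerates a fraction up to about $0.239$ of bad responses when the covariates are clean. With leverage points, Balakrishnan et al. [8] and Liu et al. [9] treated sufficiently small fractions using about $s^2\log p$ observations. Liu and Novikov [10] allowed an unknown covariance, again for small fractions. List-decoding algorithms [11, 12] tolerate large fractions, but their sample size is a power of $p$.

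On the negative side, Diakonikolas et al. [13] and Brennan and Bresler [14] gave evidence for a barrier at $n\approx s^2$ in robust sparse estimation. Moment-matching lower bounds for regression with a small proportion of good observations appear in [15]. Adil et al. [16] gave evidence that nonsparse regression needs more observations once $\varepsilon\kappa$ is large. To our knowledge, no earlier polynomial-time estimator reaches breakdown point $1/2$ against leverage points with $n$ polynomial in $s$ and $\log p$.

We construct such an estimator and determine its trade-off between sample size and breakdown point. We then prove that statistical query algorithms and low-degree tests fail beyond exactly the same thresholds. Both results rest on the Christoffel function of the normal law, the classical bound on an atom of a distribution whose first $2m$ moments are normal [17].

Section 2 defines the estimator and states its oracle properties. Section 3 contains the upper and lower bounds, and Section 4 evaluates the thresholds. Section 5 discusses limitations. All proofs are in the appendices.

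## 2 Lifted trimmed regression

### 2.1 Proposed method

For a vector, matrix or tensor, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. Let $\mathrm{He}_j$ be the monic Hermite polynomials, so that $h_j=\mathrm{He}_j/\sqrt{j!}$ are orthonormal for $N(0,1)$. Put

$$K_m(y,z)=\sum_{j=0}^m h_j(y)h_j(z),\qquad K_m(y)=K_m(y,y).$$

The Christoffel function is $1/K_m(y)$. Fix $m\ge1$ with $\alpha>2m$, and define

$$g(y,z)=\frac{K_m(y,z)^2}{K_m(y)}=1+\sum_{j=1}^{2m}a_j(y)\,\mathrm{He}_j(z).\tag{4}$$

As a function of $z$, this is the square of a polynomial of degree at most $m$ with unit Gaussian norm. Hence the constant term is one and the $a_j$ are bounded functions. Moreover $g\ge0$ and $g(y,y)=K_m(y)$.

For a covariance matrix $S$, define symmetric tensors $H_j^S(x)$ by

$$\exp(u^Tx-u^TSu/2)=\sum_{j\ge0}\langle H_j^S(x),u^{\otimes j}\rangle/j!.\tag{5}$$

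If $u^TSu=1$, then $\langle H_j^S(x),u^{\otimes j}\rangle=\mathrm{He}_j(x^Tu)$ for every $x$.

Suppose we have a current estimate $b$, a trial scale $\hat\tau>0$ and a rough scatter estimate $\hat\Sigma\in\mathcal S_\kappa$. For a list $T=(T_1,\dots,T_{2m})$, where $T_j$ is a tensor of order $j$, observation $i$ receives the score

$$g_i(T)=1+\sum_{j=1}^{2m}a_j(R_i)\langle H_j^{\hat\Sigma}(X_i^*),T_j\rangle,\qquad R_i=\frac{Y_i^*-X_i^{*T}b}{\hat\tau}.$$

Choose $\gamma>0$ with $2m(1+3\gamma)<\alpha$, and set $r=s^{1+\gamma}$. Let $\mathcal T$ be the convex set of lists of symmetric tensors such that $T_2\succeq0$ and

$$\sum_{a\in\{1,\dots,p\}^l}\|T_j[a]\|\le\kappa^{j/2}r^{l/2},\qquad 0\le l\le j,\quad 1\le j\le 2m.\tag{6}$$

Here $T_j[a]$ is the slice obtained by fixing the first $l$ indices. The set $\mathcal T$ contains $(v,v^{\otimes2},\dots,v^{\otimes 2m})$ whenever $v$ is $r$-sparse and $\|v\|^2\le\kappa$.

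For a set $\mathcal I$ of retained observations and constants $M,\delta>0$, we solve the convex program

$$\text{minimize }\ \|T\|^2=\sum_j\|T_j\|^2\quad\text{subject to}\quad T\in\mathcal T,\quad \frac1n\sum_{i\in \mathcal I}\min\{g_i(T),M\}\ge1+2\delta.\tag{7}$$

The motivation is as follows. At the tensor powers of the correctly scaled error $\beta-b$, every score is a square, so no leverage point can make a negative contribution. Below the threshold, the good observations alone then satisfy the constraint. If the solution of (7) is not small, it is correlated with these tensor powers and yields a direction in which to move $b$. If it is small, the observations with high scores are nearly all outliers and can be trimmed.

Norm minimization and polynomial certificates of anticoncentration were used for list decoding in [11, 12]. Trimming by scores follows the filtering idea of [18].

Let $\mu(b)$ be the $\lceil n/2\rceil$th smallest of the absolute residuals $|Y_i^*-X_i^{*T}b|$. Section 2.3 combines (7) with this criterion to produce an $s$-sparse estimate $\hat\beta^R$. Finally, let $\tilde\beta$ be any polynomial-time estimator, reduced to its $s$ largest entries in absolute value. The proposed estimator is

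$$\hat\beta=\begin{cases}\tilde\beta,&\mu(\tilde\beta)\le2\mu(\hat\beta^R),\\ \hat\beta^R,&\text{otherwise.}\end{cases}\tag{8}$$

Safeguards of this kind go back at least to Jurečková and Portnoy [20].

### 2.2 Oracle and efficiency properties

Let $\hat\beta^{\mathrm{or}}$ be the least squares estimator computed on the true support.

**Theorem 1.** *Assume (1) and (2), with no contamination and with independent $N(0,\sigma^2)$ errors that are independent of the design. If $P(\tilde\beta=\hat\beta^{\mathrm{or}})\to1$, then $P(\hat\beta=\hat\beta^{\mathrm{or}})\to1$.*

In this case $\hat\beta$ selects the correct variables and has full oracle efficiency. One choice of $\tilde\beta$ is the SCAD estimator computed by two steps of local linear approximation from a lasso fit with penalty of order $\sigma\sqrt{\log p/n}$. By Fan et al. [21], it satisfies the hypothesis when its tuning parameter obeys

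$$\sigma\sqrt{s\log p/n}\ll\lambda\ll\min\{|\beta_j|:\beta_j\ne0\}.$$

### 2.3 Computational algorithm

The constants $C_0,C_1,M,\delta,c,J$ depend only on $m,\kappa,\varepsilon$ and the contamination model. They are fixed in Appendix 1.

**Step 1: scatter.** If $m=1$, take $\hat\Sigma=I$. Otherwise compute $\hat\Sigma$ as in Lemma 3.

**Step 2: successors of $b$ at sparsity level $k$.** There are none if $\mu(b)=0$. Otherwise let $\hat\tau$ run through a geometric grid of ratio $1+1/C_1$ covering the interval $[\mu(b)/(2C_0\sqrt\kappa),\,2C_0\mu(b)]$, and do the following.

- Start with $\mathcal I=\{1,\dots,n\}$. While (7) is feasible, record its solution $T$ and delete from $\mathcal I$ all $i$ with $g_i(T)>1+\delta$.
- For each recorded $T$ and each $j$, write $\kappa^{-m}T_j$ as a $p\times p^{j-1}$ matrix and compute a singular value decomposition.
- For each left singular vector with singular value at least $2c$, set to zero the entries of absolute value below $c/\sqrt k$, and call the result $u$. The two vectors $b\pm c\,\mu(b)u/(2C_0)$ are successors of $b$.

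**Step 3: one round.** From an $s$-sparse $b$, form the tree of successors to depth $J$, using $k=2s(1+c^{-2})^l$ at depth $l$. Reduce every node, including the root, to its $s$ largest entries in absolute value. Return the resulting vector with the smallest $\mu$.

**Step 4: iteration.** Starting from $b=0$, perform $N=\lceil\log_2(2+\mu(0)/\omega)\rceil$ rounds. The result is $\hat\beta^R$.

Each feasible pass in Step 2 deletes at least $\delta n/M$ observations, so there are at most $M/\delta$ such passes. A round therefore uses a bounded number of semidefinite programs and singular value decompositions, each of size polynomial in $n$ and $p^{2m}$. As is customary, we count these as polynomial-time operations. The running time is polynomial in $n$, $p$ and $N$, with a degree that does not depend on $\kappa$ or $\varepsilon$.

## 3 Robustness properties

### 3.1 Breakdown point

Let $W\sim N(0,1/\kappa)$. Put $\varepsilon_0(\kappa)=0$. For $m\ge1$, define

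$$\begin{aligned}
\text{gross-error model:}\quad&\varepsilon_m(\kappa)=1-\frac1{E\,K_m(W)},\\
\text{replacement model:}\quad&\varepsilon_m(\kappa)=P(|W|>t),\quad\text{where } E\big[K_m(W)1\{|W|\le t\}\big]=1.
\end{aligned}\tag{9}$$

The next two theorems hold in each model with its own thresholds.

**Theorem 2.** *Assume (1) and (2). Let $m\ge1$, $\alpha>2m$ and $0<\varepsilon<\min\{\varepsilon_m(\kappa),1/2\}$. Then the polynomial-time estimators $\hat\beta^R$ and $\hat\beta$ withstand the fraction $\varepsilon$. The constant in (3) depends only on $m,\kappa,\varepsilon$, and the probability tends to one uniformly over $\Sigma\in\mathcal S_\kappa$.*

No distributional assumption is made on the errors. The event on which (3) holds depends only on the clean design and, in the gross-error model, on the set of replaced indices.

### 3.2 Matching lower bounds

Without a limit on computation, $\alpha>1$ is enough. Lemma 2 below shows that minimizing $\mu$ over all $s$-sparse vectors withstands every $\varepsilon<1/2$. Any obstruction below $1/2$ is therefore computational.

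We use two standard models of computation. A *statistical query algorithm* [22] adaptively chooses functions $f:\mathbb R^{p+1}\to[-1,1]$ and receives their expectations with an error of at most $n^{-1/2}$. A *statistic of degree $D$* [23] is a polynomial of degree at most $D$ in all the observed covariates. We allow its coefficients to be arbitrary square-integrable functions of the responses.

Let $\pi$ be the uniform distribution on vectors with $s$ entries equal to $s^{-1/2}$ and all other entries zero.

**Theorem 3.** *Assume (2). Let $m\ge0$, $\alpha<2m+2$, $\varepsilon_m(\kappa)<\varepsilon<1/2$ and $B>0$. Put $D=\lfloor s^{a}\rfloor$, where $0<a<1-\alpha/(2m+2)$. There are laws $P_v$, and a law $Q$ under which $X\sim N(0,I)$ is independent of $Y$, with the following properties.*

*(i) With probability tending to one, a sample from $P_v$ is an $\varepsilon$-contaminated sample from (1). The underlying model has $\Sigma\in\mathcal S_\kappa$, $N(0,\sigma^2)$ errors and coefficient vector $\beta_v=\beta_0v$, where $\beta_0\ge2B\sigma>0$.*

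*(ii) For every statistical query algorithm that makes at most $e^D$ queries to $P_v$, there are valid answers under which its output $b$ satisfies $\|b-\beta_v\|>B\sigma$ with probability tending to one when $v\sim\pi$.*

*(iii) Let $P$ be the mixture of the laws $P_v^{\otimes n}$ over $v\sim\pi$. Uniformly over statistics $F$ of degree $D$,*

$$|E_PF-E_{Q^{\otimes n}}F|\le o(1)\sqrt{\operatorname{Var}_{Q^{\otimes n}}F}.$$

Since $B$ is arbitrary, part (ii) excludes every bound of the form (3) for these algorithms, even with more than polynomially many queries. Part (iii) says that low-degree statistics cannot tell that the response depends on the covariates at all, although most observations lie almost exactly on a sparse hyperplane.

## 4 Sample size and collinearity

Karunamuni et al. [1] examined by simulation how collinearity affects robustness. Formula (9) quantifies its computational effect. The thresholds decrease with $\kappa$. For example, the first gross-error threshold is exactly $1/(1+\kappa)$. Table 1 gives further values.

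**Table 1.** The threshold $\min\{\varepsilon_m(\kappa),1/2\}$ for $2m<\alpha<2m+2$. Decimals are rounded.

| Range of $\alpha$ | Gross errors, $\kappa=1$ | Replacement, $\kappa=1$ | Either model, $\kappa\to\infty$ |
|---|---|---|---|
| 1 to 2 | 0 | 0 | 0 |
| 2 to 4 | 1/2 | 0.26 | 0 |
| 4 to 6 | 1/2 | 0.36 | 1/3 |
| 6 to 8 | 1/2 | 0.43 | 1/3 |
| 8 to 10 | 1/2 | 0.48 | 7/15 |
| 10 to 12 | 1/2 | 1/2 | 7/15 |
| above 12 | 1/2 | 1/2 | 1/2 |

Let $\alpha^*(\kappa)=2\min\{m:\varepsilon_m(\kappa)\ge1/2\}$. For $\alpha>\alpha^*(\kappa)$, Theorem 2 covers every $\varepsilon<1/2$. For $\alpha<\alpha^*(\kappa)$, Theorem 3 applies to some $\varepsilon<1/2$.

**Corollary 1.** *In both models $\varepsilon_m(\kappa)$ decreases to $1-1/K_m(0)$ as $\kappa\to\infty$. The exponent $\alpha^*(\kappa)$ is at most $12$, with equality for all large $\kappa$. In the replacement model there is a constant $\kappa^*>1$ such that $\alpha^*(\kappa)=10$ for $\kappa\le\kappa^*$ and $\alpha^*(\kappa)=12$ for $\kappa>\kappa^*$.*

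Numerically, $\kappa^*\approx1.965$. In the gross-error model $\alpha^*(1)=2$, and the exponent rises to $4,6,8,10,12$ as $\kappa$ passes $1$, $\sqrt3$, and approximately $2.59$, $4.82$, $13.2$.

**Corollary 2.** *Assume (1) and (2) with $\alpha>12$. There is a single polynomial-time estimator, not depending on $\varepsilon$ or $\kappa$, that withstands every fixed $\varepsilon<1/2$ in the replacement model for every fixed $\kappa$. It also satisfies the conclusion of Theorem 1 under the hypotheses of that theorem.*

## 5 Concluding remarks

For Gaussian designs with bounded condition number, maximum breakdown, full efficiency and the oracle properties can be obtained together in polynomial time when $p\gg n$. The sample size must then be a high power of the sparsity, unless an algorithm escapes both lower bounds of Theorem 3. That theorem is unconditional for the classes it names. For general polynomial-time algorithms it is evidence only.

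The estimator serves to locate the thresholds. It uses tensors of order up to twelve and large constants, and we do not propose it for data analysis in this form. We have not treated the boundary cases in which $\alpha$ is an even integer or $\varepsilon=\varepsilon_m(\kappa)$. Non-Gaussian designs also remain open.

## Appendix 1. Proofs of Theorems 1 and 2

Let $G$ be the set of unreplaced indices, so that $|G|\ge(1-\varepsilon)n$. The letter $C$ denotes constants depending only on $m,\kappa,\varepsilon$. Put

$$L=s^{1+2\gamma},\qquad \zeta=s^{-m(1+3\gamma)}.$$

Then $r/L\to0$ and $\zeta r^m\to0$. If $m\ge2$, also $\zeta L^2\to0$.

The even function $K_m$ is nondecreasing in $|y|$. To see this, put $q_0=0$ and $q_j=\sqrt j\,h_jh_{j-1}$. Then $(h_j^2)'=2q_j$, and the Hermite recurrence gives $yh_j^2=q_j+q_{j+1}$. Pairing terms gives

$$K_m'(y)=2y\{h_{m-1}(y)^2+h_{m-3}(y)^2+\cdots\}.\tag{10}$$

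**Lemma 1.** *The following hold with probability tending to one, uniformly over $\Sigma\in\mathcal S_\kappa$.*

*(a) For a fixed Lipschitz function $f$ and a nonrandom index set $\mathcal I$,*

$$\sup_{\|u\|_1\le\sqrt{\kappa r}}\Big|\frac1n\sum_{i\in \mathcal I}\{f(X_i^Tu)-Ef(X_i^Tu)\}\Big|=o(1).$$

*This part needs only $1+\gamma<\alpha$.*

*(b) For $1\le j\le2m$ and all tensors $A$ of order $j$,*

$$\frac1n\sum_{i=1}^n|\langle H_j^\Sigma(X_i),A\rangle|\le\sqrt{j!}\,\|A\|+\zeta\|A\|_1.$$

*(c) With $z_i=\operatorname{vec}(X_iX_i^T-\Sigma)$, we have $\|n^{-1}\sum_iz_iz_i^T-Ez_1z_1^T\|_\infty\le\zeta$.*

*Proof.* Symmetrization and contraction [24] give, for independent random vectors $\xi_i$ and independent random signs $\chi_i$,

$$E\sup_{\|A\|_1\le R}\Big|\frac1n\sum_{i\in \mathcal I}\{f(\langle\xi_i,A\rangle)-Ef(\langle\xi_i,A\rangle)\}\Big|\le4\operatorname{Lip}(f)\,R\;E\Big\|\frac1n\sum_{i\in \mathcal I}\chi_i\xi_i\Big\|_\infty.$$

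Take $\xi_i=H_j^\Sigma(X_i)$. Given the signs, each entry on the right is a centered Gaussian polynomial of bounded degree with variance $O(1/n)$. The same is true of the entries in (c).

A Gaussian polynomial $F$ of degree $j$ satisfies $\|F\|_{L^q}\le q^{j/2}\|F\|_{L^2}$ for $q\ge2$ [25]. With $q=\log p$, the maximum of $p^{O(1)}$ such entries has mean at most $s^{-\alpha/2+o(1)}$. This is $o(\zeta)$, and it is $o(r^{-1/2})$ whenever $1+\gamma<\alpha$. Markov's inequality gives (a) and (c).

For (b), take $f(x)=|x|$ and $R=1$. Use homogeneity in $A$ and the bound $E\langle H_j^\Sigma(X_1),A\rangle^2\le j!\|A\|^2$, which follows from $\Sigma\preceq I$. ∎

We apply part (a) to finitely many functions, and work from now on on the resulting event.

**Lemma 2.** *If $\varepsilon<1/2$, there is $C_0\ge1$ such that, whenever $\beta-b$ is $r$-sparse and $d=\|\beta-b\|$,*

$$C_0^{-1}d-C_0\bar e\le\mu(b)\le C_0(d+\bar e).$$

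*Proof.* Put $\eta=1/2-\varepsilon$. Lemma 1(a) with $f(x)=|x|$ gives

$$n^{-1}\sum_i|X_i^Tu|\le\|u\|\quad\text{for all $r$-sparse }u.\tag{11}$$

Hence at most $\eta n$ good residuals exceed $(d+\bar e)/\eta$ in absolute value. This proves the upper bound.

Next apply Lemma 1(a) to a Lipschitz function lying between the indicators of $[-c_0,c_0]$ and $[-2c_0,2c_0]$, where $c_0=\eta/(8\sqrt\kappa)$. It shows that at most $\eta n/3$ indices have $|X_i^T(\beta-b)|<c_0d$. At most $\eta n/3$ have $|e_i|>3\bar e/\eta$. At least $\eta n$ good residuals have absolute value at most $\mu(b)$, and one of them avoids both exceptional sets. Thus $c_0d\le\mu(b)+3\bar e/\eta$. ∎

The next lemma applies the filter of [18, 19] with the sparse relaxation of [8].

**Lemma 3.** *If $m\ge2$ and $\varepsilon<1/2$, one can compute $\hat\Sigma\in\mathcal S_\kappa$ in polynomial time such that*

$$\Sigma-\hat\Sigma=\Lambda_1+\Lambda_2,\qquad\|\Lambda_1\|\le C,\qquad\|\Lambda_2\|_\infty\le C/L.$$

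*Proof.* Let $\xi_i=\operatorname{vec}(X_i^*X_i^{*T})$ and $\mathcal V=\{V\succeq0:\operatorname{tr}V\le1,\ \|V\|_1\le L^2\}$. Write $|z|_V^2=z^TVz$. Since $Ez_1z_1^T\preceq2I$, Lemma 1(c) gives

$$n^{-1}\sum_{i\in G}|\xi_i-\operatorname{vec}\Sigma|_V^2\le2+\zeta L^2\le3\qquad(V\in\mathcal V).\tag{12}$$

Put $\lambda=\varepsilon/(1-\varepsilon)<1$, and start with weights $w_i=1/n$. Let $\bar\xi$ be the weighted mean and $t_i=|\xi_i-\bar\xi|_V^2$. While some $V\in\mathcal V$ gives $\sum w_it_i\ge6/(1-\lambda)$, multiply each positive $w_i$ by $1-t_i/\max\{t_l:w_l>0\}$. Each update removes an observation, so there are at most $n$ updates. If all weights vanish, return $I$; the following invariant excludes this under our assumptions.

We claim that the weight lost on $G$ never exceeds the weight lost outside $G$. While this holds, $w(G)\ge1-2\varepsilon$ and $w(G^c)\le\lambda w(G)$. Let $S_G$ and $S_{G^c}$ be the two parts of $\sum w_it_i$, and let $\bar\xi_G$ be the weighted mean on $G$. Since

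$$w(G)(\bar\xi_G-\bar\xi)=-\sum_{i\notin G}w_i(\xi_i-\bar\xi),$$

the Cauchy–Schwarz inequality gives $w(G)|\bar\xi_G-\bar\xi|_V^2\le\lambda S_{G^c}$. By (12), $S_G\le3+\lambda S_{G^c}$. If $S_G>S_{G^c}$, this forces $S_G+S_{G^c}<6/(1-\lambda)$. Every update therefore has $S_G\le S_{G^c}$ and preserves the claim.

At termination, (12) and the triangle inequality give, for every $V\in\mathcal V$,

$$w(G)^{1/2}|\bar\xi-\operatorname{vec}\Sigma|_V\le S_G^{1/2}+\sqrt3\le C.$$

Taking $V$ of rank one shows that $\bar\xi$, read as a matrix, is within $C$ of $\Sigma$ in the norm

$$\sup_{\|A\|\le1,\ \|A\|_1\le L}\langle\Lambda,A\rangle=\min_{\Lambda=\Lambda_1+\Lambda_2}\{\|\Lambda_1\|+L\|\Lambda_2\|_\infty\}.$$

Let $\hat\Sigma$ be a point of $\mathcal S_\kappa$ nearest to $\bar\xi$ in this norm. ∎

**Lemma 4.** *Uniformly over $T\in\mathcal T$ and all values of the $R_i$,*

$$n^{-1}\sum_{i\in G}(g_i(T)-1)_+\le C\|T\|+o(1).$$

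*Proof.* If $m=1$, then $\hat\Sigma=I$ and $a_2(y)=y^2/(1+y^2)\ge0$. Since $T_2\succeq0$, we have $\langle xx^T-I,T_2\rangle\le\langle xx^T-\Sigma,T_2\rangle$. The claim follows from Lemma 1(b), (6) and $\zeta r\to0$.

Let $m\ge2$ and $\Lambda=\Sigma-\hat\Sigma$. By (5),

$$\langle H_j^{\hat\Sigma}(x),T_j\rangle=\sum_{l\le j/2}\frac{j!}{2^l\,l!\,(j-2l)!}\langle H_{j-2l}^\Sigma(x),T_j[\Lambda^{\otimes l}]\rangle,$$

where the brackets denote contraction over the first $2l$ indices.

Expand $\Lambda=\Lambda_1+\Lambda_2$. Contraction with $\Lambda_1$ multiplies the $\ell_2$ norm by at most $C$. For $k\ge1$, (6) gives

$$\|T_j[\Lambda_2^{\otimes k}]\|\le(C/L)^k\kappa^mr^k=o(1).$$

Since $T_j$ is symmetric, it follows that $\|T_j[\Lambda^{\otimes l}]\|\le C\|T_j\|+o(1)$.

Also $\|\Lambda\|_\infty\le1$, so $\|T_j[\Lambda^{\otimes l}]\|_1\le\|T_j\|_1\le(\kappa r)^m$. Now use Lemma 1(b), which is trivial for order zero, together with $\zeta r^m\to0$ and the boundedness of the $a_j$. ∎

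**Lemma 5.** *Under the assumptions of Theorem 2, the constants in Step 2 and a number $q<1$ can be chosen so that the following holds. Suppose $\beta-b$ is $k$-sparse, $k\le r$, and $d=\|\beta-b\|>C_1\bar e$. Then some successor $b'$ of $b$ satisfies $\|\beta-b'\|\le qd$.*

*Proof.* **The margin.** Put $f=\min\{K_m,M\}$. This function is Lipschitz and, by (10), nondecreasing in $|y|$. In the gross-error model, (9) allows us to choose $M$ with $(1-\varepsilon)Ef(W)>1$. In the replacement model, choose $t$ with $P(|W|>t)=\varepsilon$, and put $M=K_m(t)$. Then, by (9),

$$Ef(W)-\varepsilon M=E[K_m(W)1\{|W|\le t\}]>1.$$

In either case, write the quantity that exceeds one as $1+5\delta$.

Let $\tau^2=(\beta-b)^T\hat\Sigma(\beta-b)$, $v=(\beta-b)/\tau$ and $U_i=X_i^Tv$. Then $1\le\|v\|^2\le\kappa$. Hence $\operatorname{Var}U_i\ge1/\kappa$ and $Ef(U_i)\ge Ef(W)$.

Apply Lemma 1(a) to $G$ in the gross-error model. In the replacement model, apply it to all indices and subtract at most $\varepsilon M$. In both cases,

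$$n^{-1}\sum_{i\in G}f(U_i)\ge1+5\delta-o(1).\tag{13}$$

**Feasibility.** Take $C_1\ge2C_0^2$. By Lemma 2,

$$\mu(b)/(2C_0)\le d\le2C_0\mu(b).\tag{14}$$

Since $d/\sqrt\kappa\le\tau\le d$, the grid contains a value $\hat\tau\in[\tau,(1+1/C_1)\tau]$. Fix this value. The list $T^\circ=(v,\dots,v^{\otimes2m})$ belongs to $\mathcal T$. Because $v^T\hat\Sigma v=1$,

$$g_i(T^\circ)=g(R_i,X_i^{*T}v)\ge0\qquad\text{for every }i,\tag{15}$$

including the outliers.

Choose $B_0$ with $M(\sqrt\kappa+1)/B_0\le\delta/2$. By (11) and Markov's inequality, all but $(\sqrt\kappa+1)n/B_0$ indices satisfy $|U_i|\le B_0$ and $|e_i|\le B_0\bar e$. For such an index in $G$, we have $R_i=(\tau U_i+e_i)/\hat\tau$, and so

$$|R_i-U_i|\le B_0(1+\sqrt\kappa)/C_1.$$

The function $g$ is uniformly continuous on compact sets. For $C_1$ large enough, these indices therefore satisfy $g(R_i,U_i)\ge K_m(U_i)-\delta$. With (13), this gives

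$$n^{-1}\sum_{i\in G}\min\{g_i(T^\circ),M\}\ge1+3\delta.$$

In view of (15), $T^\circ$ is feasible for (7) as long as at most $\delta n/M$ good indices have been deleted.

**Trimming.** By Lemma 4 and Markov's inequality, there is a constant $\delta_1>0$ such that a solution with $\|T\|\le\delta_1$ deletes at most $\delta^2n/M^2$ good indices. There are at most $M/\delta$ feasible passes. If all their solutions had norm at most $\delta_1$, then $T^\circ$ would still be feasible when the loop ends, which is impossible.

Let $T$ be the first solution with $\|T\|>\delta_1$. In that pass $T^\circ$ is feasible. Since $T$ is the point of least norm in a convex set containing $T^\circ$,

$$\langle T,T^\circ\rangle\ge\|T\|^2>\delta_1^2.$$

**Extracting a direction.** Put $\bar v=v/\|v\|$, and define $c$ by $4c=\delta_1^2/(2m\kappa^{2m})$. For some $j$, the matrix $A$ formed from $\kappa^{-m}T_j$ satisfies $\|A\|\le1$ and $\|A^T\bar v\|\ge4c$.

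Singular values below $2c$ contribute at most $4c^2$ to $\|A^T\bar v\|^2$, and the squared singular values sum to at most one. Hence some left singular vector with singular value at least $2c$ has an inner product of absolute value at least $2c$ with $\bar v$.

Since $\|\bar v\|_1\le\sqrt k$, thresholding changes this inner product by at most $c$. With a suitable sign, we obtain $u$ with $\|u\|\le1$ and $\langle u,\bar v\rangle\ge c$.

By (14), $d_0=\mu(b)/(2C_0)$ lies in $[d/(4C_0^2),d]$. Therefore

$$\|\beta-b-cd_0u\|^2\le d^2-2c^2dd_0+c^2d_0^2\le d^2\Big(1-\frac{c^2}{4C_0^2}\Big).\qquad∎$$

**Proof of Theorem 2.** Choose $J$ with $2C_0^2q^J\le1/2$. Each vector $u$ in Step 2 has at most $k/c^2$ nonzero entries. The sparsity levels in Step 3 are therefore valid, and they are at most $r$ for large $s$. Each matrix in Step 2 has at most $1/(4c^2)$ singular values of size at least $2c$, so the tree has bounded size.

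Suppose a round starts at distance $d$ from $\beta$. By Lemma 5, some node is within $\max\{q^Jd,C_1\bar e\}$ of $\beta$. Keeping its $s$ largest entries at most doubles this distance. By Lemma 2, the vector with the smallest $\mu$ is at distance

$$d'\le2C_0^2\max\{q^Jd,C_1\bar e\}+2C_0^2\bar e\le d/2+C\bar e.$$

Thus $\|\hat\beta^R-\beta\|\le2^{-N}\|\beta\|+2C\bar e$. Lemma 2 gives $\|\beta\|\le C_0\mu(0)+C_0^2\bar e$, so the choice of $N$ proves (3) for $\hat\beta^R$.

Finally, $\hat\beta$ is $s$-sparse and $\mu(\hat\beta)\le2\mu(\hat\beta^R)$. Lemma 2 therefore gives (3) for $\hat\beta$. ∎

**Proof of Theorem 1.** Apply Lemma 1(a) to the Gaussian vectors $(X_i,e_i/\sigma)$ and to Lipschitz approximations of indicators of intervals. The median of $|N(0,1)|$ lies strictly between $0.6$ and $0.8$. Hence, with probability tending to one, all $s$-sparse $b$ satisfy

$$0.6\le\frac{\mu(b)}{\{\sigma^2+(b-\beta)^T\Sigma(b-\beta)\}^{1/2}}\le0.8.$$

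Also $\|\hat\beta^{\mathrm{or}}-\beta\|=O_P(\sigma\sqrt{s/n})=o_P(\sigma)$. It follows that $\mu(\hat\beta^{\mathrm{or}})\le1.2\sigma\le2\mu(\hat\beta^R)$ with probability tending to one. Rule (8) then returns $\tilde\beta=\hat\beta^{\mathrm{or}}$. ∎

## Appendix 2. Proof of Theorem 3

We use the hidden-direction method of [13, 15]. The sharp threshold comes from tilting the law of the response by $K_m$. The following lemma is a form of Gaussian quadrature [17].

**Lemma 6.** *Let $0<\eta<1$. For each real $y$ there is a probability measure $\nu_y$, measurable in $y$, that has the moments of $N(0,1)$ up to order $2m+1$, puts mass at least $(1-\eta)/K_m(y)$ at $y$, and is supported in $\{|z|\le(2\sqrt m+|y|)/\eta\}$.*

*Proof.* Let $\xi\sim N(0,1)$ and $q(y)=(1-\eta)/K_m(y)$. For polynomials $A$, define $\ell(A)=EA(\xi)-q(y)A(y)$.

If $\deg A\le m$, the Cauchy–Schwarz inequality gives $A(y)^2\le K_m(y)EA(\xi)^2$. The Hermite recurrence gives $|E\xi A(\xi)^2|\le2\sqrt m\,EA(\xi)^2$. Hence

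$$\ell(A^2)\ge\eta\,EA(\xi)^2,\qquad|\ell(zA^2)|\le(2\sqrt m+|y|)\,EA(\xi)^2.$$

Thus $\ell(A_1A_2)$ is an inner product on polynomials of degree at most $m$. The form $\ell(zA_1A_2)$ defines a self-adjoint operator $\mathsf J$ on this space, of norm at most $(2\sqrt m+|y|)/\eta$.

We have $\mathsf JA=zA$ when $\deg A<m$. It follows that $\langle1,\mathsf J^j1\rangle=\ell(z^j)$ for $j\le2m+1$. Add the mass $q(y)$ at $y$ to the spectral measure of $\mathsf J$ at the vector $1$. The resulting measure has the required properties and depends continuously on $y$. ∎

**Construction and proof of (i).** Choose $\varepsilon'\in(\varepsilon_m(\kappa),\varepsilon)$. Define a retention probability $w(y)$ as follows. In the gross-error model, $w\equiv1-\varepsilon'$. In the replacement model, $w(y)=1\{|y|\le t'\}$, where $P(|W|>t')=\varepsilon'$. By (9),

$$E[w(W)K_m(W)]=1-\eta\qquad\text{for some }\eta\in(0,1).$$

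Let $\Gamma$ be the probability measure with density $wK_m/(1-\eta)$ with respect to the law of $W$.

Fix $\theta\in(0,1)$. Under $P_v$, draw $Y\sim\Gamma$, then $Z\sim\nu_Y$, and put

$$X=(\sqrt{1-\theta^2}\,Z+\theta\xi)v+(I-vv^T)\xi',\tag{16}$$

where $\xi\sim N(0,1)$ and $\xi'\sim N(0,I)$ are independent of each other and of $(Y,Z)$. Under $Q$, let $Y\sim\Gamma$ and $X\sim N(0,I)$ be independent.

The clean model is (16) with $Y=Z=W$. It is jointly Gaussian. With $u_0=(1-\theta^2)/\kappa+\theta^2\in[1/\kappa,1]$, its parameters are

$$\Sigma=I-(1-u_0)vv^T,\qquad\beta_v=\frac{\sqrt{1-\theta^2}}{\kappa u_0}\,v,\qquad\sigma^2=\frac{\theta^2}{\kappa u_0}.$$

As $\theta\to0$, we have $\|\beta_v\|\to1$ and $\sigma\to0$. Fix $\theta$ so that $\|\beta_v\|\ge2B\sigma$.

The measure $q(y)\Gamma(dy)$ has density $w$ with respect to the law of $W$. Hence $P_v$ can be generated by drawing a clean observation, keeping it with probability $w(Y)$, and otherwise replacing it by a draw from the remaining part of $P_v$. The probability of replacement is $\varepsilon'<\varepsilon$. In the gross-error model, the decision to replace is independent of the observation. This proves (i).

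**Hermite coefficients.** Put $k=2m+2$ and

$$c_j(y)=E[h_j(X^Tv)\mid Y=y]=(1-\theta^2)^{j/2}\int h_j\,d\nu_y.$$

By Lemma 6, $c_j=0$ for $1\le j<k$. The law $\Gamma$ has sub-Gaussian tails, and by the support bound so does $Z$. Since $\mathrm{He}_j(z)=E(z+\mathrm i\xi)^j$, there is a constant $A_0$ such that

$$\lambda_j:=Ec_j(Y)^2\le E(Z^2+\xi^2)^j/j!\le A_0^j.\tag{17}$$

We shall use $E_Q[h_j(X^Tv)h_l(X^Tv')]=1\{j=l\}\rho^j$, where $\rho=v^Tv'$.

For fixed $v$ and $v'\sim\pi$, the overlap $s\rho$ is hypergeometric, and its $l$th factorial moment is at most $(s^2/p)^l$. For large $s$, it follows that

$$\pi(s\rho\ge D)\le(s^2/p)^D,\qquad E\rho^d\le(d/s)^d\quad(d\ge1).\tag{18}$$

**Proof of (iii).** For a statistic $F$ of degree $D$, we have $E_PF=E_{Q^{\otimes n}}[F\mathcal L]$, where

$$\mathcal L=E_{v\sim\pi}\sum_{j_1+\cdots+j_n\le D}\ \prod_{i=1}^nc_{j_i}(Y_i)h_{j_i}(X_i^Tv).$$

A nonzero term of total degree $d$ involves at most $d/k$ observations. There are therefore at most $2^dn^{d/k}$ such terms. By (17) and (18),

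$$E_{Q^{\otimes n}}(\mathcal L-1)^2\le\sum_{d=k}^D2^dn^{d/k}A_0^d\,E\rho^d\le\sum_{d=k}^D\Big(\frac{2A_0n^{1/k}D}s\Big)^d.$$

This tends to zero because $\alpha/k+a<1$. The Cauchy–Schwarz inequality gives (iii).

**Proof of (ii).** Let $\mathcal L_v=(dP_v/dQ-1)1\{|Y|\le\log s\}$. The density of $N(\sqrt{1-\theta^2}\,z,\theta^2)$ with respect to $N(0,1)$ is at most $\theta^{-1}e^{z^2/2}$. By the support bound in Lemma 6, $E_Q\mathcal L_v^2\le\exp(C'\log^2s)$ for a constant $C'$. If $s\rho<D$, then (17) gives

$$E_Q\mathcal L_v\mathcal L_{v'}\le\sum_{j\ge k}\lambda_j\rho^j\le2(A_0D/s)^k=o(1/n).$$

Fix a query $f$. Let $\mathcal A$ be the set of $v$ with $E_Q[f\mathcal L_v]>n^{-1/2}/2$, and suppose it is nonempty. The Cauchy–Schwarz inequality and (18) give

$$\frac1{4n}\le E_Q\big(E_\pi[\mathcal L_v\mid v\in\mathcal A]\big)^2\le o(1/n)+\frac{\exp(C'\log^2s)\,(s^2/p)^D}{\pi(\mathcal A)}.$$

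Hence $\pi(\mathcal A)\le e^{-2D}$ for large $s$. The same holds for $-f$. Moreover, $\Gamma(|y|>\log s)=o(n^{-1/2})$. So $E_Qf$ is a valid answer for all $v$ outside a set of probability at most $2e^{-2D}$.

Fix the algorithm's internal randomness and answer every query with $E_Qf$. With probability at least $1-2e^{-D}$ over $v$, all these answers are valid. The resulting output $b$ does not depend on $v$.

If $b$ is within $\beta_0/2$ of both $\beta_v$ and $\beta_{v'}$, then $\rho\ge1/2$. By (18), the set of such $v$ has probability $o(1)$. Since $B\sigma\le\beta_0/2$, this proves (ii). ∎

## Appendix 3. Proofs of the corollaries

**Proof of Corollary 1.** Write $W=\xi/\sqrt\kappa$ with $\xi\sim N(0,1)$. By (10), $K_m(\xi/\sqrt\kappa)$ decreases to $K_m(0)$ as $\kappa\to\infty$. Both thresholds in (9) therefore decrease to $1-1/K_m(0)$. They also increase with $m$.

The value of $K_m(0)$ is $1$ for $m=0,1$, then $3/2$ for $m=2,3$, then $15/8$ for $m=4,5$, and $35/16$ for $m=6$. The limits are $0$, $1/3$, $7/15$ and $19/35$. Only the last exceeds $1/2$, which proves the assertions common to both models.

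In the replacement model, let $t_0=0.6744\ldots$ be the median of $|\xi|$. Then $\varepsilon_m(\kappa)\ge1/2$ if and only if

$$\Psi_m(\kappa):=E[K_m(\xi/\sqrt\kappa)1\{|\xi|\le t_0\}]\ge1.$$

Direct expansion gives

$$K_4(y)=\tfrac{15}8+\tfrac54y^4-\tfrac13y^6+\tfrac1{24}y^8,$$

$$K_5(y)=\tfrac{15}8+\tfrac{15}8y^2-\tfrac54y^4+\tfrac34y^6-\tfrac18y^8+\tfrac1{120}y^{10}.$$

For $|y|\le t_0$, we have $K_4(y)\le15/8+5y^4/4$ and $K_5(y)\ge15/8+y^2$. With $\phi$ the standard normal density,

$$E[\xi^41\{|\xi|\le t_0\}]\le t_0^4/10<0.021,\qquad E[\xi^21\{|\xi|\le t_0\}]=\tfrac12-2t_0\phi(t_0)>0.07.$$

Thus $\Psi_4(\kappa)\le\Psi_4(1)<1<\Psi_5(1)$. The function $\Psi_5$ is continuous and decreases strictly to $15/16$. Take $\kappa^*$ to be the solution of $\Psi_5(\kappa)=1$. ∎

**Proof of Corollary 2.** For $l=1,\dots,l_s$, compute $\hat\beta^R$ with $m=6$, $\kappa=l$ and $\varepsilon=1/2-1/(l+2)$. Keep the output with the smallest $\mu$, and apply (8).

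Each run costs a constant depending on $l$ times a polynomial that does not depend on $l$. The total time is therefore polynomial if $l_s\to\infty$ slowly enough.

Any fixed pair $(\kappa,\varepsilon)$ with $\varepsilon<1/2$ is covered by some fixed $l$. Theorem 2 applies to that run because $\varepsilon_6(l)\ge19/35$. Lemma 2 then transfers (3) to the selected vector. The proof of Theorem 1 uses only that $\hat\beta^R$ is $s$-sparse, so it applies unchanged. ∎
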